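# Mixture Aversion and the Limits of Revelation in Risk-Conscious Persuasion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which risk preferences allow Bayesian persuasion to scale to large state spaces. For an expected-utility receiver with $A$ actions, $A$ signals suffice, and near-optimal persuasion needs only polynomially many samples from the prior. We prove a dichotomy for all continuous, monotone, law-invariant risk functionals. If the receiver never strictly prefers a mixture of two lotteries to both of them, then $O(A)$ signals and $O(A\log A)$ samples suffice at every fixed accuracy, whatever the number of states. Otherwise, at every small fixed accuracy, both numbers are $2^{\Theta(A)}$. For Lipschitz functionals that respect location and scale, we show that the dependence on accuracy is governed by the number of facets needed to approximate a sublevel set. Among continuous distortion risk measures, bounds polynomial in $A$ and the inverse accuracy hold exactly for finite mixtures of Conditional Value-at-Risk. All lower bounds are unconditional. Finally, the exponential dependence on $A$ disappears for every preference if the receiver can commit to a mixed action.

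## 1. Introduction

In Bayesian persuasion, a sender chooses what a receiver will learn before she acts (Kamenica and Gentzkow, 2011). Two facts make the expected-utility model usable when the state space is huge. The revelation principle says that one signal per action is enough. The algorithm of Dughmi and Xu (2021) implements a near-optimal scheme from polynomially many samples of the prior. Neither bound depends on the number of states.

Both facts rely on merging signals that recommend the same action, and this step can fail for a risk-conscious receiver. Chen (2026) repairs it for Conditional Value-at-Risk (CVaR). Since CVaR is a maximum of linear functions of the posterior, signals can be merged when they share an action and an active linear piece, or facet. That argument enumerates the states, and it leaves out continuous spectral and other non-polyhedral risk measures. This raises two questions. Which preferences admit a short list of messages at all? When the facets are too many, can another kind of message replace them?

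The answer to the first question is a classical axiom. Call the receiver *mixture averse* if she never strictly prefers a random choice between two lotteries to both lotteries. Every such receiver admits an approximate revelation principle, with a number of messages per action that depends only on her preference and the accuracy. A single violation of the axiom forces exponentially many messages and exponentially many samples. No growth rate lies between these two.

The answer to the second question is no, for Lipschitz risk measures that respect location and scale. We show that schemes with few signals yield a polyhedral approximation of the preference with few facets. The same holds for schemes that use few samples, even if they use arbitrarily many signals.

For distortion risk measures these results give three classes. Finite CVaR mixtures have polynomial complexity. Other convex distortions are nearly linear in $A$ but superpolynomial in $1/\epsilon$, with rate $2^{\Theta(1/\sqrt\epsilon)}$ in the Lipschitz, strongly convex case. Nonconvex distortions, including the inverse-S weighting of prospect theory, are exponential in $A$.

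### 1.1. Related Work

The closest work is Chen (2026), from which we take the idea of labeling a recommendation by a facet. Its extended version also proves NP-hardness when a succinct polyhedral preference is part of the input. Here the preference is fixed. Anunrojwong et al. (2024) give a convex program for general risk-conscious receivers and show that more signals than actions can be needed. Lipnowski and Mathevet (2018) give a sufficient condition for action recommendations when interests are aligned. Phade and Anantharam (2021) study the failure of revelation in mechanism design under prospect theory. To our knowledge, no earlier work characterizes the preferences for which signal or sample requirements stay polynomial.

Our sampling scheme uses the device of Dughmi and Xu (2021), who hide the realized state among fresh samples and solve an empirical LP. Methods that enumerate sparse posteriors (Cheng et al., 2015; Chen, 2026) instead need a list of states. Our facets play the role of the local utility functions of Machina (1982). The separated families in Appendix D are analogous to the hiding sets of Kaibel and Weltge (2015), and their construction is in the spirit of cap coverings (Bárány and Larman, 1988). Wakker (1994) and Wang and Wu (2022) characterize quasiconvex distortion functionals.

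## 2. Model

A *payoff table* consists of a finite state space $\Omega$, a finite action set $\mathcal A$, and receiver and sender payoffs $u,v:\Omega\times\mathcal A\to[0,1]$. The state is drawn from a prior $\mu_0$. The sender commits to a randomized map from states to a countable set of signals, and the receiver updates by Bayes' rule. We write $v(\mu,a)=\mathbb E_\mu v(\omega,a)$.

A *lottery* is a probability distribution $P$ on $[0,1]$. Its survival function is $S_P(z)=P((z,1])$, and $\mathbb E_P\phi=\int\phi\,dP$. Lotteries form a compact convex set under the Wasserstein distance $W(P,Q)=\int_0^1|S_P-S_Q|$.

A *risk functional* is a continuous map $V$ on lotteries such that $V(\delta_x)=x$, and $V(P)\ge V(Q)$ whenever $S_P\ge S_Q$. It is *equivariant* if replacing a payoff $X$ by $sX+c$ replaces its value by $sV+c$, for all $s,c\ge0$ with $s+c\le1$. Lipschitz constants refer to $W$.

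At belief $\mu$, let $P_a(\mu)$ be the law of $u(\cdot,a)$. The receiver chooses one action, and the *regret* of $a$ is
$$\max_{a'}V(P_{a'}(\mu))-V(P_a(\mu)).$$
The *$\epsilon$-value* of a scheme is the sender's expected payoff when, after each signal, the receiver takes the sender's favorite action among those of regret at most $\epsilon$. Let $\mathrm{OPT}$ be the supremum of the $0$-value over finite schemes. A scheme is *$\epsilon$-good* if its $\epsilon$-value is at least $\mathrm{OPT}-\epsilon$.

An *$n$-sample rule* chooses a signal from the realized state and $n$ independent draws from $\mu_0$. It may depend on the payoff table, but not otherwise on the prior. Averaging over the draws gives a signaling scheme. For a fixed $V$, define:

- $\mathrm{Sig}(A,\epsilon)$, the least $n$ such that every table with at most $A$ actions has, for every prior, an $\epsilon$-good scheme with at most $n$ signals.
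- $\mathrm{Samp}(A,\epsilon)$, the least $n$ such that every table with at most $A$ actions has an $n$-sample rule that is $\epsilon$-good for every prior.

Both are nondecreasing in $A$ and nonincreasing in $\epsilon$. Neither restricts $|\Omega|$ or computation. Constants below may depend on $V$.

Let $Z_d=\{0,1/d,\dots,1\}$. An integer $d\ge1/\epsilon$ is a *resolution* for $\epsilon$ if $W(P,Q)\le1/d$ implies $|V(P)-V(Q)|\le\epsilon$. One exists by uniform continuity. If $V$ is $L$-Lipschitz, then $L\ge1$ and $d=\lceil L/\epsilon\rceil$ works.

## 3. Revelation Under General Risk Preferences

We call $V$ *mixture averse* if it is quasiconvex:
$$V(\lambda P+(1-\lambda)Q)\le\max\{V(P),V(Q)\}\qquad\text{for all }P,Q\text{ and }\lambda\in[0,1].$$
Let $\mathrm{CVaR}_r$ be the mean of the worst $r$-fraction of outcomes, so that $\mathrm{CVaR}_1$ is the mean. Every average of CVaRs is mixture averse. Coherence does not imply this property.

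**Example 1 (A coherent measure that is not mixture averse).** Let
$$V=\min\{\mathrm{CVaR}_{1/2},\ \tfrac12\mathrm{CVaR}_1+\tfrac12\mathrm{CVaR}_{1/4}\}.$$
On the outcomes $(0,\frac12,1)$, take $P=(\frac14,\frac14,\frac12)$ and $Q=(\frac15,\frac45,0)$. The two terms of the minimum equal $(\frac14,\frac5{16})$ at $P$, $(\frac3{10},\frac14)$ at $Q$, and $(\frac{11}{40},\frac9{32})$ at $(P+Q)/2$. Thus $V(P)=V(Q)=\frac14$, while the mixture has value $\frac{11}{40}$.

A *facet family* at level $\theta\in\mathbb R$ and accuracy $\epsilon$ is a nonempty finite set $\Phi$ of continuous functions on $[0,1]$ such that
$$V(P)\le\theta\ \Rightarrow\ \max_{\phi\in\Phi}\mathbb E_P\phi<0,\qquad V(P)\ge\theta+\epsilon\ \Rightarrow\ \max_{\phi\in\Phi}\mathbb E_P\phi>0.\tag{1}$$
The *facet number* $F(\epsilon)$ is the least $n$ such that every level has a family of size at most $n$, and is infinite if there is no such $n$. It depends only on the preference. It equals one for expected utility and for betweenness preferences (Dekel, 1986), whose upper and lower contour sets are both convex.

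**Proposition 1 (Revelation under mixture aversion).** *A risk functional is mixture averse if and only if $F(\epsilon)<\infty$ for every $\epsilon>0$. In that case, for $\epsilon\in(0,1)$ with resolution $d$,*
$$\mathrm{Sig}(A,9\epsilon)\le\frac{2AF(\epsilon)}{\epsilon},\qquad \mathrm{Samp}(A,9\epsilon)=O\!\left(\frac{AF(\epsilon)d^2}{\epsilon^2}\log\frac{2Ad}{\epsilon}\right).$$

The proof is in Appendix B. A message names an action, a value level, and one facet certifying that the action reaches that level. The other actions need no certificates of their own. Their lotteries lie in a common convex sublevel set and remain there when signals are merged.

**Theorem 2 (Dichotomy).** *Let $V$ be any risk functional.*

*(a) If $V$ is mixture averse, then for every fixed $\epsilon>0$,*
$$\mathrm{Sig}(A,\epsilon)=O(A),\qquad\mathrm{Samp}(A,\epsilon)=O(A\log A).$$

*(b) Otherwise there is $\epsilon_0>0$ such that, for every fixed $\epsilon\in(0,\epsilon_0]$,*
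$$\mathrm{Sig}(A,\epsilon)=2^{\Theta(A)},\qquad\mathrm{Samp}(A,\epsilon)=2^{\Theta(A)}.$$

The proof is in Appendix C. In case (b) it gives instances with $\mathrm{OPT}=1$ on which $n$ signals have $\epsilon_0$-value at most $n2^{-\Omega(A)}$.

The main difficulty is that payoffs are deterministic given the state. The sender observes all the randomness in each lottery, and could use it to avoid the region where mixture aversion fails. We add test actions that become attractive to the receiver whenever this happens.

Within case (a), the next theorem is a converse to Proposition 1.

**Theorem 3 (Facets are necessary).** *Let $V$ be mixture averse, equivariant and Lipschitz. There is a constant $C$ such that, for all $\epsilon\in(0,1)$,*
$$\mathrm{Sig}(C\epsilon^{-2},\epsilon/C)\ge\frac{\epsilon^2F(\epsilon)}C,\qquad \mathrm{Samp}(C\epsilon^{-11},\epsilon^{10}/C)\ge\frac{\epsilon^9F(\epsilon)}C.$$
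*Consequently, for every equivariant Lipschitz risk functional, the following are equivalent:*

1. *$\mathrm{Sig}$ is bounded by a polynomial in $A$ and $1/\epsilon$.*
2. *$\mathrm{Samp}$ is bounded by a polynomial in $A$ and $1/\epsilon$.*
3. *$F$ is bounded by a polynomial in $1/\epsilon$.*

The proof is in Appendix D. We now specialize to distortion risk measures (Yaari, 1987),
$$V_g(P)=\int_0^1g(S_P(z))\,dz,$$
where $g$ is continuous and nondecreasing, with $g(0)=0$ and $g(1)=1$. These are equivariant risk functionals, and $\mathrm{CVaR}_r$ corresponds to $g(s)=(s-1+r)^+/r$. A *bend* of $g$ is a point of $(0,1)$ with no neighborhood on which $g$ is affine. Finite CVaR mixtures correspond exactly to convex $g$ with finitely many bends.

**Theorem 4 (Distortion risk measures).** *Let $V=V_g$. The following statements hold for both $\mathrm{Sig}$ and $\mathrm{Samp}$, for all sufficiently small $\epsilon$. Constants may depend on $g$ and $k$.*

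*(a) If $g$ is not convex, the complexity is $2^{\Theta(A)}$ for fixed $\epsilon$.*

*(b) If $g$ is convex with at least $k\ge1$ bends, it is $\Omega(\epsilon^{-(k-1)})$ whenever $A\ge C\epsilon^{-2}$. If $g$ is convex with exactly $k\ge0$ bends, it is $O(A\epsilon^{-(k+4)}\log(A/\epsilon))$.*

*(c) If $g$ is convex and Lipschitz, it is at most $A\log(2A)\,2^{O(1/\sqrt\epsilon)}$. If $g$ is also strongly convex on some interval, it is $2^{\Omega(1/\sqrt\epsilon)}$ whenever $A\ge C\epsilon^{-2}$.*

*In particular, either complexity is polynomial in $A$ and $1/\epsilon$ if and only if $V_g$ is a finite mixture of CVaRs.*

The proof is in Appendix E.

## 4. Sample-Based Implementation

All our upper bounds come from one construction. Fix $\epsilon\in(0,1)$ and a resolution $d$. Let $\hat P(\mu)=(\hat P_a(\mu))_{a\in\mathcal A}$ be the profile of lotteries obtained by rounding receiver payoffs down to $Z_d$. It is linear in $\mu$.

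A *label system* is a finite set $\Sigma$ in which each label $\sigma$ carries a recommendation $\alpha_\sigma$ and a nonempty polytope $R_\sigma$ of profiles on $Z_d$. We require two properties.

- **(L1)** The recommendation $\alpha_\sigma$ has regret at most $5\epsilon$ at every profile in $R_\sigma$.
- **(L2)** For every belief $\mu$ and best response $\alpha$ at $\mu$, some label satisfies $\hat P(\mu)\in R_\sigma$ and $v(\mu,\alpha_\sigma)\ge v(\mu,\alpha)-\epsilon$.

Let $R_\sigma^+$ be the polytope of profiles whose survival probabilities are all within $1/d$ of those of some profile in $R_\sigma$.

The sender draws $n-1$ samples and inserts the realized state at a uniformly random position $I$, obtaining $\omega_1,\dots,\omega_n$. Without using $I$, he solves
$$\begin{aligned}\max_{q\ge0}\quad&\sum_{i,\sigma}q_{i\sigma}\,v(\omega_i,\alpha_\sigma)\\ \text{s.t.}\quad&\sum_\sigma q_{i\sigma}=\frac1n\quad\forall i,\qquad \sum_iq_{i\sigma}\hat P(\delta_{\omega_i})\in\Big(\sum_iq_{i\sigma}\Big)R_\sigma^+\quad\forall\sigma.\end{aligned}\tag{2}$$
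He then sends $\sigma$ with probability $nq_{I\sigma}$. With one auxiliary unnormalized profile per label, (2) is a linear program.

**Lemma 5 (Labels suffice).** *Given a label system, every prior has a $9\epsilon$-good scheme with at most $|\Sigma|$ signals. The rule (2) is $9\epsilon$-good for every prior if*
$$n\ge\frac{|\Sigma|}{\epsilon}\Big\lceil d^2\ln\frac{2Ad}{\epsilon}\Big\rceil.$$

The proof is in Appendix A. The rule reads only the payoff vectors of the $n$ states. For a fixed finite CVaR mixture with rational parameters, Appendix E gives explicit facets. The rule then runs in time polynomial in $A$, $1/\epsilon$ and the bit length of the payoffs.

A receiver who is not mixture averse may want to randomize. In the *mixed-action model*, she commits after the signal to some $\alpha\in\Delta(\mathcal A)$ and obtains $V(\sum_a\alpha_aP_a(\mu))$. Regret and $\mathrm{OPT}$ are defined with respect to all mixed actions. Lemma 5 and its proof apply to this model as written.

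**Theorem 6 (Randomizing receivers).** *In the mixed-action model, for every risk functional and every $\epsilon>0$, there is $C$ such that $\mathrm{Sig}(A,\epsilon)$ and $\mathrm{Samp}(A,\epsilon)$ are at most $CA^C$.*

The proof is in Appendix B. Once mixtures are available, the receiver's feasible lotteries form a convex set. A message can describe this set approximately without saying where each action lies in it.

## 5. Conclusion

Mixture aversion is the exact condition under which a receiver who chooses one action admits an approximate revelation principle with linearly many messages. It also decides whether the sender can work from few samples. For equivariant Lipschitz risk measures, the remaining cost is the facet number, up to polynomial factors and polynomial changes in accuracy. Among distortion risk measures, this makes finite CVaR mixtures the only preferences with fully polynomial requirements.

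## Appendix A. Labels and Sampling

**Proof of Lemma 5.** Moving each lottery of a profile by at most $1/d$ moves each of their mixtures by at most $1/d$. It therefore changes regrets by at most $2\epsilon$. Applying this twice to (L1) gives
$$\hat P(\mu)\in R_\sigma^+\quad\Longrightarrow\quad\alpha_\sigma\text{ has regret at most }9\epsilon\text{ at }\mu.\tag{3}$$

Take a finite scheme of $0$-value at least $\mathrm{OPT}-\epsilon$. Label its signals using (L2), and merge signals with equal labels. Call the result $\pi^*$. By linearity and convexity, the rounded profile after $\sigma$ lies in $R_\sigma$. The recommendations pay the sender at least $\mathrm{OPT}-2\epsilon$. With (3), this proves the first claim.

For the second claim, note that $\omega_1,\dots,\omega_n$ are i.i.d. and independent of $I$. Hence the posterior $\mu_\sigma$ induced by the rule satisfies
$$\Pr(\sigma)=\mathbb E\sum_iq_{i\sigma},\qquad \Pr(\sigma)\hat P(\mu_\sigma)=\mathbb E\sum_iq_{i\sigma}\hat P(\delta_{\omega_i}).$$
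Convexity gives $\hat P(\mu_\sigma)\in R_\sigma^+$, so (3) applies. Similarly, the sender's payoff under obedience equals the expected optimum of (2).

To bound this optimum, apply $\pi^*$ independently to each $\omega_i$. Put $n_0=\lceil d^2\ln(2Ad/\epsilon)\rceil$. Call a label *bad* if it receives fewer than $n_0$ states, or if their average rounded profile lies outside $R_\sigma^+$.

Labels of the first kind hold at most $|\Sigma|n_0\le\epsilon n$ states. Conditional on all assigned labels, the states with label $\sigma$ are i.i.d. from its posterior under $\pi^*$. By Hoeffding's inequality, a label with at least $n_0$ states is bad with conditional probability at most $2Ad\,e^{-2n_0/d^2}\le\epsilon$. So the expected fraction of states with bad labels is at most $2\epsilon$.

Reassign each such state to a label whose region contains $\hat P(\delta_{\omega_i})$. One exists by (L2). Convexity makes the new assignment feasible for (2), and its expected value is at least $\mathrm{OPT}-4\epsilon$. ∎

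## Appendix B. Three Label Systems

Throughout, labels with empty regions are discarded.

**Proof of Proposition 1.** Suppose a mixture of $P$ and $Q$ has value at least $\theta+\epsilon$, where $\theta=\max\{V(P),V(Q)\}$. Then (1) contradicts the linearity of expectation, so $F(\epsilon)=\infty$.

Now let $V$ be mixture averse. Cover the lotteries by finitely many closed $W$-balls on each of which $V$ varies by less than $\epsilon$. These balls are compact and convex. For $\theta\in[0,1-\epsilon]$, a ball meeting $\{V\ge\theta+\epsilon\}$ is disjoint from the compact convex set $\{V\le\theta\}$. Since $W$ metrizes weak convergence, the separation theorem gives a continuous $\phi$ whose expectation is positive on the ball and negative on $\{V\le\theta\}$. At other levels, one constant function suffices. So $F(\epsilon)$ is at most the number of balls.

Fix a facet family $\Phi_\theta$ of size at most $F(\epsilon)$ at each level. Use labels $(a,\theta,\phi)$ with $\theta\in\epsilon\mathbb Z\cap[-\epsilon,1-\epsilon]$ and $\phi\in\Phi_\theta$. Such a label recommends $a$, and its region consists of the profiles $(Q_{a'})_{a'}$ with
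$$\mathbb E_{Q_a}\phi\ge0,\qquad\mathbb E_{Q_{a'}}\psi\le0\quad\forall a'\in\mathcal A,\ \psi\in\Phi_{\theta+4\epsilon}.$$
By (1), these inequalities imply $V(Q_a)>\theta$ and $V(Q_{a'})<\theta+5\epsilon$. This is (L1).

If $a$ is a best response at $\mu$, choose $\theta$ with $\theta+\epsilon\le V(\hat P_a(\mu))<\theta+2\epsilon$. Rounding changes each value by at most $\epsilon$, so $V(\hat P_{a'}(\mu))\le\theta+4\epsilon$ for all $a'$. Now (1) gives (L2). There are at most $2AF(\epsilon)/\epsilon$ labels, and Lemma 5 applies. ∎

The other two systems use *cells*. For integers $d>j_0\ge\dots\ge j_{d-1}\ge0$, the corresponding cell contains the lotteries on $Z_d$ with $S(i/d)\in[j_i/d,(j_i+1)/d]$ for all $i<d$. There are at most $4^d$ cells. They cover the lotteries on $Z_d$, and each is a polytope of diameter at most $1/d$.

**Proof of the upper bounds in Theorem 2(b).** Let a label specify a recommended action and one cell for every action. Its region is the product of these cells. Keep the labels satisfying (L1). If $a$ is a best response at $\mu$, then it has regret at most $4\epsilon$ throughout any product containing $\hat P(\mu)$. So (L2) holds. Apply Lemma 5 with $|\Sigma|\le A4^{dA}$, and rescale $\epsilon$. ∎

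**Proof of Theorem 6.** A label is a triple $(\bar\alpha,B,\mathcal C)$, where $\bar\alpha$ is an average of $d^2$ pure actions, $B$ is a cell, and $\mathcal C$ is a set of cells. It recommends $\bar\alpha$, and its region is
$$\Big\{(Q_a)_a:\ \sum_a\bar\alpha_aQ_a\in B,\quad Q_a\in\operatorname{conv}\bigcup\mathcal C\ \ \forall a\Big\}.$$
Keep the labels satisfying (L1). There are at most $A^{d^2}4^d2^{4^d}$ of them.

To verify (L2), let $\alpha$ be a best mixed response at $\mu$, with value $V^*$. Draw $d^2$ independent actions from $\alpha$, and let $\bar\alpha$ be their average. An average of $d^2$ i.i.d. variables in $[0,1]$ has mean absolute deviation at most $1/(2d)$. So some draw satisfies
$$W\Big(\sum_a\bar\alpha_a\hat P_a(\mu),\ \sum_a\alpha_a\hat P_a(\mu)\Big)+|v(\mu,\bar\alpha)-v(\mu,\alpha)|\le\frac1d\le\epsilon.$$
Let $B$ contain $\sum_a\bar\alpha_a\hat P_a(\mu)$, and let $\mathcal C$ consist of the cells containing some $\hat P_a(\mu)$.

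Each lottery in $B$ is reached from $\sum_a\alpha_aP_a(\mu)$ by three moves of length at most $1/d$, so it has value at least $V^*-3\epsilon$. Each lottery in $\operatorname{conv}\bigcup\mathcal C$ is reached from a mixture of the $P_a(\mu)$ by two such moves, so it has value at most $V^*+2\epsilon$. The label is therefore kept, and (L2) holds. Apply Lemma 5 and rescale $\epsilon$. ∎

## Appendix C. The Exponential Lower Bound

In all lower bounds, a state is a triple $(k,h,\xi)$. Here $k\in\{1,\dots,N\}$ is a *type*, $h\in\{0,1\}$ is a *flag*, and $\xi$ is finite *noise* with a reference distribution $\nu$. The sender earns $1$ from a target action $a^*$ and $0$ from every other action.

For a belief $\mu$, let $\lambda$ be its marginal on types. Let $\mu^k$ be the belief with type $k$, a fair flag, and independent noise $\nu$. A table is *$\epsilon$-isolating* if:

- **(I1)** The target is a best response at every $\mu^k$.
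- **(I2)** Whenever the target has regret at most $\epsilon$ at $\mu$, we have $\max_k\lambda_k>0.99$ and $\mu(h=1)\le0.51$.

**Lemma 7 (Isolation).** *If an $\epsilon$-isolating table has $N$ types and $A$ actions, where $\epsilon\le0.1$, then $\mathrm{Sig}(A,\epsilon)\ge N/5$ and $\mathrm{Samp}(A,\epsilon)\ge N/5$.*

**Proof.** For $b\in\{0,1\}^N$, define a prior as follows. The type is uniform and the noise is independent with law $\nu$. Given type $k$, the flag equals $1$ with probability $\frac12+\frac{b_k}4$.

The sender can reveal the type. When $b_k=1$, he can also pool all the mass of flag $0$ with a third of the mass of flag $1$, which induces $\mu^k$. By (I1),
$$\mathrm{OPT}(b)\ge\frac1N\sum_k\Big(1-\frac{b_k}2\Big).\tag{4}$$

Call a signal *accepted* if the target has regret at most $\epsilon$ after it. By (I2), an accepted signal has probability at most $1/(0.99N)$. For $b=0$, an $\epsilon$-good scheme has $\epsilon$-value at least $0.9$, so it uses at least $0.89N$ signals.

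Now consider a rule with $n\le N/5$ samples. Let $E_k(b)$ be the set of signals that are accepted under prior $b$ and have $\lambda_k>0.99$. Put $Y_k(b)=\Pr_b(E_k(b)\mid k)$. The $\epsilon$-value is at most
$$\frac1{0.99N}\sum_kY_k(b).\tag{5}$$
After a signal in $E_k(b)$, the pair $(k,1)$ has posterior probability at most $0.51$, and $(k,0)$ has at least $0.48$. Their ratio is at most $r=1.1$.

Fix $k$ and two vectors $b^0,b^1$ that differ only in that $b^i_k=i$. Write $E_i=E_k(b^i)$. Let $G_i$ and $B_i$ be the signal distributions under $b^i$, conditional on $(k,h)=(k,0)$ and $(k,1)$ respectively. The ratio bound says that
$$B_0\le rG_0\ \text{ on }E_0,\qquad 3B_1\le rG_1\ \text{ on }E_1.$$
The two priors have total variation distance $1/(4N)$. Given $(k,h)$, they affect the signal only through the samples. So $G_0,G_1$ are within total variation $\tau=1/20$, and so are $B_0,B_1$.

Put $x=G_1(E_1)$. Then $B_1(E_1)\le rx/3$, and hence $Y_k(b^1)\le(1+r)x/4$. Also
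$$B_0(E_0)\le B_0(E_1)+rG_0(E_0\setminus E_1)\le\frac{rx}3+\tau+r(1-x+\tau).$$
Since $Y_k(b^0)\le(1+B_0(E_0))/2$, we obtain
$$Y_k(b^0)+Y_k(b^1)\le\frac{(1+r)(1+\tau)}2+\frac{(3-r)x}{12}<1.27.$$
For uniform $b$, the average of (5) is thus below $1.27/1.98<0.65$. The average of (4) is $0.75$. The rule fails to be $\epsilon$-good for some $b$. ∎

We next build actions that enforce linear inequalities on beliefs. Let
$$w(p)=V(p\delta_1+(1-p)\delta_0).$$
This function is continuous and nondecreasing, with $w(0)=0$ and $w(1)=1$.

Fix $p\in(0,1)$, put $\kappa=\min\{p,1-p\}$, and fix an integer $T\ge1$. Append to the noise a coordinate $t\in\{0,\dots,T-1\}$ that is uniform and independent under $\nu$. Let $f$ be a $[-1,1]$-valued function of the other state coordinates. The *test for $f$* consists of $T$ actions, indexed by $c\in\{0,\dots,T-1\}$. Action $c$ pays $1$ if
$$(t+c)\bmod T<\lfloor T(p+\kappa f)\rfloor,$$
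and pays $0$ otherwise. All tests share the coordinate $t$.

**Lemma 8 (Linear tests).** *If $\mathbb E_{\mu^k}f\le0$, every action in the test has value at most $w(p)$ at $\mu^k$. At an arbitrary belief $\mu$, some action in the test pays $1$ with probability at least $p+\kappa\mathbb E_\mu f-1/T$.*

**Proof.** For the first claim, average over $t$, which is uniform and independent under $\mu^k$. For the second, note that in every state the average payoff over $c$ is $\lfloor T(p+\kappa f)\rfloor/T$. ∎

Any finite list of lotteries on $Z_d$ can be realized by finite noise. To do so, evaluate their quantile functions at one uniform variable, and record only the interval on which all of them are constant.

**Proof of Theorem 2.** Part (a) follows from Proposition 1, and the upper bounds in (b) are in Appendix B. Suppose that $V$ is not mixture averse.

*Constants.* By continuity, there are two lotteries on some grid $Z_d$ and a level $\theta\in(0,1)$ such that both have value below $\theta$ and one of their mixtures has value above $\theta$. On the segment between them, take the maximal interval around this mixture on which $V>\theta$. Its endpoints $Q_0,Q_1$ have value $\theta$. Write $Q_y=(1-y)Q_0+yQ_1$. By compactness there is $\gamma>0$ with
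$$V(Q_y)\ge\theta+\gamma\qquad\text{for }y\in[\tfrac1{800},\tfrac{799}{800}].\tag{6}$$

Choose $\Delta\in(0,0.01]$ such that moves of length at most $\Delta$ change $V$ by at most $\gamma/2$. Let $p\in(0,1)$ be the largest number with $w(p)\le\theta$, and let $T=\lceil2/(\kappa\Delta)\rceil$. Fix
$$0<\epsilon_0<\min\{0.1,\ \gamma/2,\ w(p+\kappa\Delta/2)-\theta\}.$$
These constants depend only on $V$.

*The table.* Identify the types with the words of a code in $\{0,1\}^D$ of minimum distance at least $D/4$ and size $N\ge e^{D/8}$. Greedy selection and Hoeffding's inequality give such a code. The target pays $\theta$ in every state. For each coordinate $j$, add an action whose payoff $X_j$ has law $Q_{k_j}$ under $\mu^k$. Add tests for $h-\frac12$ and for
$$f_{j,z}=S_{Q_{k_j}}(z)-\mathbf 1[X_j>z],\qquad j\le D,\ z\in Z_d\setminus\{1\}.$$
There are $1+D+(Dd+1)T=O(D)$ actions.

*Isolation.* At $\mu^k$, each $X_j$ has value $\theta$ and every tested function has mean zero. Lemma 8 gives (I1).

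Suppose the target has regret at most $\epsilon_0$ at $\mu$. Every tested function has mean at most $\Delta$, since otherwise some test action would have value at least $w(p+\kappa\Delta/2)>\theta+\epsilon_0$. In particular, $\mu(h=1)\le0.51$.

Let $y_j=\lambda(k_j=1)$. The tests also show that the survival function of $X_j$ is at least $S_{Q_{y_j}}-\Delta$. The pointwise minimum of the survival functions of $X_j$ and $Q_{y_j}$ defines a lottery within $\Delta$ of $Q_{y_j}$, and $X_j$ dominates it. So $X_j$ has value at least $V(Q_{y_j})-\gamma/2$. By (6), no $y_j$ lies in $[\frac1{800},\frac{799}{800}]$.

If $\max_k\lambda_k\le0.99$, two independent types drawn from $\lambda$ differ with probability at least $0.01$. Their expected Hamming distance $\sum_j2y_j(1-y_j)$ is then at least $D/400$. This puts some $y_j$ in the excluded interval, a contradiction. Hence (I2) holds.

Taking $D=\Theta(A)$ and applying Lemma 7 completes the proof. ∎

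## Appendix D. Necessity of Facets

For lotteries $P_1,\dots,P_N$ and a probability vector $\lambda$, write $P_\lambda=\sum_k\lambda_kP_k$. We use the following condition, for a constant $L\ge1$:
$$S_Q\le S_{P_\lambda}+\Delta\quad\Longrightarrow\quad V(Q)\le V(P_\lambda)+L\Delta\qquad\text{for all }Q,\ \lambda,\ \Delta\ge0.\tag{7}$$
It holds whenever $V$ is $L$-Lipschitz, by comparison with the lottery whose survival function is $\max\{S_Q,S_{P_\lambda}\}$.

**Lemma 9 (Embedding lotteries).** *Let $V$ be equivariant, $\theta_1\in[0,1]$ and $\gamma\in(0,1]$. Suppose that lotteries $P_1,\dots,P_N$ on $Z_d$ satisfy (7) and $V(P_k)\ge\theta_1$. Then there is a table with $N$ types and at most $Cd/\gamma$ actions that satisfies (I1), and in which target regret at most $c\gamma$ at $\mu$ implies*
$$V(P_\lambda)>\theta_1-\gamma,\qquad\mu(h=1)\le0.51.$$
*The constants $C$ and $c\in(0,0.1]$ depend only on $V$ and $L$.*

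**Proof.** Choose $p_0$ with $w(p_0)=1/4$, and let $p$ minimize $w(p)-p/2$ on $[p_0,1]$. The minimum is below $1/4$. Hence $p\in(0,1)$, the number $\theta=w(p)$ lies in $[\frac14,\frac34]$, and
$$w(p')\ge\theta+(p'-p)/2\qquad\text{for }p'\in[p,1].\tag{8}$$
Put $s=\kappa/(1000L)$, $T=\lceil1/(s\gamma)\rceil$ and $c=s/4$.

Let $X$ have law $P_k$ under $\mu^k$. The target pays $\theta+s(X-\theta_1)$, and a safe action pays $\theta$. Add tests for $h-\frac12$ and for
$$f_z=\mathbf 1[X>z]-S_{P_k}(z),\qquad z\in Z_d\setminus\{1\}.$$
There are $2+(d+1)T$ actions. Equivariance and Lemma 8 give (I1).

For every belief $\mu$ and tested function $f$, some action has value at least
$$\theta+(\kappa\mathbb E_\mu f-s\gamma)/2.\tag{9}$$
If this number is at most $\theta$, use the safe action. Otherwise use Lemma 8 and (8).

Suppose the target has regret at most $s\gamma/4$. Its value is at most $\theta+s$. Applying (9) to $h-\frac12$ gives $\kappa(\mu(h=1)-\frac12)\le3.5s$, so $\mu(h=1)\le0.51$.

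Let $\Delta=\max\{0,\max_z\mathbb E_\mu f_z\}$. By (7), the target has value at most $\theta+s(V(P_\lambda)-\theta_1)+sL\Delta$. By (9) and $\kappa/2\ge sL$, or by the safe action when $\Delta=0$, some action has value at least $\theta+sL\Delta-s\gamma/2$. Hence $V(P_\lambda)\ge\theta_1-3\gamma/4$. ∎

**Proof of the signal bound in Theorem 3.** Let $V$ be $L$-Lipschitz. Fix $\theta\in[0,1-\epsilon]$, and put $K=\{V\le\theta\}$, $\beta=\epsilon/(8L)$ and $d=\lceil4/\beta\rceil$.

Let $\mathcal N$ be the set of lotteries on $Z_d$ whose probabilities are multiples of $1/d$ and whose value is at least $\theta+\epsilon$. Then $|\mathcal N|\le4^d$. Rounding outcomes and then survival probabilities upward shows that every lottery of value at least $\theta+\epsilon$ is within $2/d\le\beta/2$ of $\mathcal N$.

Take any nonempty subset $\{P_1,\dots,P_N\}$ of $\mathcal N$. Apply Lemma 9 with $\theta_1=\theta+\epsilon$ and $\gamma=\epsilon/2$, and use the prior $\frac1N\sum_k\mu^k$. Then $\mathrm{OPT}=1$. Put $n=\mathrm{Sig}(2Cd/\epsilon,c\epsilon/2)$. A good scheme with at most $n$ signals has an accepted signal of probability at least $1/(2n)$. Its type marginal satisfies
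$$\lambda_k\le2n/N\quad\forall k,\qquad V(P_\lambda)>\theta+\epsilon/2.$$

Thus $W(P_\lambda,K)\ge4\beta$. Since $K$ is compact and convex, Kantorovich duality and the minimax theorem give a $1$-Lipschitz $\phi$ with
$$\max_{Q\in K}\mathbb E_Q\phi=0,\qquad\mathbb E_{P_\lambda}\phi\ge4\beta.$$
The first equation implies $\phi\le1$. So the types with $\mathbb E_{P_k}\phi\ge2\beta$ have $\lambda$-mass at least $2\beta$, and there are at least $\beta N/n$ of them. The expectation of $\phi-\beta$ is negative on $K$ and positive within distance $\beta/2$ of each of these lotteries.

Start with all of $\mathcal N$. Record $\phi-\beta$, delete these lotteries, and repeat. Each round deletes at least a $\beta/n$ fraction of what remains, so the process ends after $O(nd/\beta)=O(n/\epsilon^2)$ rounds. The recorded functions satisfy (1). Hence $F(\epsilon)=O(n/\epsilon^2)$. ∎

For samples we need isolation. Call $P_1,\dots,P_N$ *$\gamma$-separated* if, for some $\theta_1\in[0,1]$,
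$$V(P_k)\ge\theta_1\quad\forall k,\qquad V(P_\lambda)\le\theta_1-\gamma\quad\text{whenever }\max_k\lambda_k\le0.99.$$
If such a family lies on $Z_d$ and satisfies (7), the table of Lemma 9 is $c\gamma$-isolating. Lemma 7 then gives
$$\min\{\mathrm{Sig}(Cd/\gamma,c\gamma),\ \mathrm{Samp}(Cd/\gamma,c\gamma)\}\ge N/5.\tag{10}$$

**Lemma 10 (From facets to separation).** *Let $V$ be mixture averse and $L$-Lipschitz. For $\epsilon\in(0,1)$ and $d=\lceil8L/\epsilon\rceil$, there is a $\gamma$-separated family on $Z_d$ of size $\Omega(\epsilon^9F(\epsilon))$, with $\gamma=\Theta(\epsilon^{10})$.*

**Proof.** Choose a level $\theta\in[0,1-\epsilon]$ that requires $F(\epsilon)$ facets. Set
$$s=\frac1{96d^6},\qquad\beta=\frac s{16d},\qquad M=\frac{1200d^2}\beta,\qquad\gamma=\frac\epsilon{4M}.$$
Then $M=\Theta(d^9)$ is an integer. We use the levels $t_i=\theta+\epsilon/4+i\gamma$ for $0\le i\le M$.

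*Step 1: duality.* Identify a lottery on $Z_d$ with its vector $x\in\mathbb R_+^d$ of masses at $1/d,\dots,1$. Thus $\|x\|_1\le1$, and the origin is $\delta_0$. At each level $t$, let $K_t$ be the set of these vectors with $V(x)\le t$. It is compact, convex and downward closed in $\mathbb R_+^d$. It contains all $x\ge0$ with $\|x\|_1\le1/d$, because $L/d\le\epsilon/8$. Define
$$B_t=\{y\ge0:\langle y,x\rangle\le1\ \ \forall x\in K_t\},\qquad H_t(x)=\max_{y\in B_t}\langle y,x\rangle\quad(x\in\mathbb R^d).$$
Then $B_t\subseteq[0,d]^d$. By separation and downward closure, a vector $x\ge0$ lies in $K_t$ exactly when $H_t(x)\le1$. The function $H_t(x)$ is convex and nondecreasing in $x$, and nonincreasing in $t$.

*Step 2: a stable supporting vector.* Let $x_0$ be a lottery on $Z_d$ with $V(x_0)\ge\theta+7\epsilon/8$. Then $(1-1/d)x_0$ has value at least $\theta+3\epsilon/4$. Hence $H_t(x_0)\ge1+1/d$ at every level.

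Let $x=x_0+\zeta$, where $\zeta$ is uniform on $[0,1/(2d^3)]^d$. Let $t$ be independent and uniform on $\{t_0,\dots,t_{M-1}\}$. We always have
$$\|x\|_1<1+1/d\le H_{t+\gamma}(x)\le H_t(x)\le2d.\tag{11}$$
Put $D_j=H_t(x+se_j)+H_t(x-se_j)-2H_t(x)\ge0$. A convex function on $\mathbb R$ with slopes in $[0,d]$ has a step-$s$ second difference whose integral is at most $s^2d$. Since $\zeta_j$ has density $2d^3$, we get $\mathbb E\sum_jD_j\le2s^2d^5$. Telescoping over levels gives $\mathbb E[H_t(x)-H_{t+\gamma}(x)]\le2d/M$. By Markov's inequality, we can fix $(x,t)$ with
$$\sum_jD_j\le6s^2d^5,\qquad H_t(x)-H_{t+\gamma}(x)\le6d/M.\tag{12}$$

Let $y\in B_t$ attain $H_t(x)$. Suppose $y'\in B_t$ satisfies $\langle y',x\rangle\ge H_t(x)-\beta$. Bounding one of $H_t(x\pm se_j)$ from below using $y'$, and the other using $y$, gives $D_j\ge s|y'_j-y_j|-\beta$. Therefore
$$y'\in B_t,\ \ \langle y',x\rangle\ge H_t(x)-\beta\quad\Longrightarrow\quad\|y'-y\|_\infty\le6sd^5+\frac\beta s=\frac1{8d}.\tag{13}$$
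Also $\langle y,x_0\rangle=H_t(x)-\langle y,\zeta\rangle\ge1+1/(2d)$.

*Step 3: counting.* Step 2 assigns a triple $(t,x,y)$ to every such $x_0$. At each level, choose a maximal set of assigned triples whose vectors $y$ are pairwise more than $1/(4d)$ apart in $\ell_\infty$. These sets are finite. By maximality, each $x_0$ satisfies $\langle y,x_0\rangle\ge1+1/(4d)$ for some chosen $y$.

For each chosen $y$, put $y_0=0$ and let $\phi_y$ be the piecewise linear function with $\phi_y(j/d)=y_j-1-1/(8d)$. For any lottery $P$,
$$\mathbb E_P\phi_y=\langle y,x(P)\rangle-1-1/(8d),$$
where $x(P)$ is obtained by mean-preserving random rounding to adjacent grid points. This rounding changes $V$ by at most $\epsilon/8$.

If $V(P)\le\theta$, then $x(P)$ lies in every $K_t$, and all these expectations are negative. If $V(P)\ge\theta+\epsilon$, then $x(P)$ is a valid $x_0$, and one of them is positive. So the $\phi_y$ form a facet family. Some level $t$ therefore has $N\ge F(\epsilon)/M$ chosen triples $(t,x^k,y^k)$.

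*Step 4: separation.* Let $P_k=x^k/H_{t+\gamma}(x^k)$. By (11), $\|P_k\|_1<1$. Slightly larger multiples of $P_k$ are thus lotteries outside $K_{t+\gamma}$. By continuity, $V(P_k)\ge t+\gamma$.

Fix $y'\in B_t$. By (11) and (12), $\langle y',P_k\rangle\le1+6d/M$ for all $k$. By (13) and the spacing of the $y^k$, the inequality $\langle y',x^k\rangle\ge H_t(x^k)-\beta$ holds for at most one $k$. For every other $k$,
$$\langle y',P_k\rangle\le1+\frac{6d}M-\frac\beta{2d}.$$
If $\max_k\lambda_k\le0.99$, it follows that
$$\langle y',P_\lambda\rangle\le1+\frac{6d}M-\frac\beta{200d}=1.$$
Since $y'$ was arbitrary, $P_\lambda\in K_t$. The family is $\gamma$-separated with $\theta_1=t+\gamma$. ∎

**Completion of the proof of Theorem 3.** Lemma 10 and (10) give the sample bound, since $d/\gamma=O(\epsilon^{-11})$. For mixture-averse $V$, the equivalence follows from the two lower bounds and Proposition 1. For other $V$, all three statements fail by Theorem 2 and Proposition 1. ∎

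## Appendix E. Distortion Risk Measures

We use two known results.

- For continuous $g$, the functional $V_g$ is quasiconvex in mixtures if and only if $g$ is convex. This holds on any domain of bounded lotteries containing all lotteries on three fixed outcomes (Wang and Wu, 2022, Theorems 1 and 2).
- A class of concave functions on $[0,1]$ with a common uniform bound and a common Lipschitz constant has $\epsilon$-nets of size $2^{O(1/\sqrt\epsilon)}$ in the supremum norm (Bronshtein, 1976).

**Proof of Theorem 4.** Part (a) follows from the first result and Theorem 2. Assume from now on that $g$ is convex.

*Upper bounds.* Suppose $V(P)=\max_{\phi\in\mathcal U}\mathbb E_P\phi$, and let $\mathcal U'\subseteq\mathcal U$ be an $\epsilon/4$-net. Then $\{\phi-\theta-\epsilon/2:\phi\in\mathcal U'\}$ satisfies (1), so $F(\epsilon)\le|\mathcal U'|$.

If $g$ has exactly $k$ bends, then $V_g=\beta_0\mathrm{CVaR}_1+\sum_{i=1}^k\beta_i\mathrm{CVaR}_{r_i}$ with nonnegative weights. By the variational formula for CVaR (Rockafellar and Uryasev, 2002), we may take $\mathcal U$ to consist of the functions
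$$\phi_b(x)=\beta_0x+\sum_{i=1}^k\beta_i\Big(b_i-\frac{(b_i-x)^+}{r_i}\Big),\qquad b\in[0,1]^k.$$
A grid of vectors $b$ gives $F(\epsilon)=O(\epsilon^{-k})$.

For a general convex $L$-Lipschitz $g$, choose a nondecreasing subgradient $g'$ with values in $[0,L]$. For each lottery $Q$, let
$$\phi_Q(x)=V_g(Q)+\int_0^1g'(S_Q(z))\big(\mathbf 1[x>z]-S_Q(z)\big)\,dz.$$
Convexity gives $\mathbb E_P\phi_Q\le V_g(P)$, with equality at $Q=P$. Each $\phi_Q$ is concave, $L$-Lipschitz and bounded by $1+L$. Hence $F(\epsilon)\le2^{O(1/\sqrt\epsilon)}$.

In both cases $V_g$ is Lipschitz, and Proposition 1 gives the stated upper bounds.

*Lower bounds.* Take $k$ intervals with $1>q_1>p_1>q_2>\dots>q_k>p_k>0$, each containing a bend in its interior. Choose $G>0$ with
$$\frac{g(p_i)+g(q_i)}2-g\Big(\frac{p_i+q_i}2\Big)\ge G\qquad\forall i.$$
Fix $n\ge2$ and put $d=kn$. Index the $d$ intervals of the grid, from left to right, by pairs $(i,j)$ in lexicographic order, with $1\le i\le k$ and $0\le j<n$. For $x\in\{0,\dots,n-1\}^k$, let $P_x$ have survival probability $q_i$ on interval $(i,j)$ if $j<x_i$, and $p_i$ otherwise. This defines a lottery on $Z_d$.

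Every mixture of these lotteries has survival function at most $q_1$. For $s\le q_1$ and $s\le s'\le1$, convexity gives $g(s')-g(s)\le(s'-s)/(1-q_1)$. So (7) holds with $L=1/(1-q_1)$, even if $g$ is not Lipschitz.

For a distribution $\lambda$ on vectors $x$, let $y_{ij}=\lambda(x_i>j)$. The gap between $g$ and its chord on $[p_i,q_i]$ is concave, vanishes at the endpoints, and is at least $G$ at the midpoint. At mixing weight $y$, it is therefore at least $2G\min\{y,1-y\}\ge2Gy(1-y)$. Integrating gives
$$\sum_x\lambda_xV_g(P_x)-V_g(P_\lambda)\ge\frac Gd\sum_{i,j}2y_{ij}(1-y_{ij})=\frac Gd\,\mathbb E\|x-x'\|_1,\tag{14}$$
where $x,x'$ are independent draws from $\lambda$.

Let $\mathcal X$ be a set of vectors with pairwise $\ell_1$-distance at least $D$, and put $\gamma=GD/(200d)$. If $\lambda$ is supported on $\mathcal X$ and $\max_x\lambda_x\le0.99$, then (14) is at least $2\gamma$. At least $\gamma|\mathcal X|/2$ of the values $V_g(P_x)$ lie in one interval $[\theta_1,\theta_1+\gamma]$ with $\theta_1\in[0,1]$. The corresponding lotteries are $\gamma$-separated, so (10) applies to them.

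For (b), fix the intervals, let $\mathcal X$ contain all vectors, and take $D=1$. Then $\gamma=\Theta(1/n)$, the family has size $\Omega(n^{k-1})$, and the table has $O(n^2)$ actions. Choose $n=\Theta(1/\epsilon)$ with $c\gamma\ge\epsilon$.

For (c), place $k$ intervals of length $\Theta(1/k)$ in a fixed compact subinterval of $(0,1)$ on which $g$ is strongly convex. We may take $G=\Theta(k^{-2})$ and $L$ constant. Let $n=2$, and let $\mathcal X$ be a binary code of distance $D=k/4$ and size at least $e^{k/8}$. Then $\gamma=\Theta(k^{-2})$, the family has size $2^{\Omega(k)}$, and the table has $O(k^3)$ actions. Choose $k=\Theta(1/\sqrt\epsilon)$ with $c\gamma\ge\epsilon$.

Finally, a convex $g$ with infinitely many bends satisfies the lower bound in (b) for every $k$, always with $A=O(\epsilon^{-2})$. This excludes every polynomial bound. Together with (a) and the upper bound in (b), it proves the last assertion. ∎

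## Appendix F. Limitations

The upper bounds allow receiver regret $\epsilon$ and sender loss $\epsilon$. The lower bounds hold with both allowances, but they are worst-case statements over payoff tables. They concern signals and samples, and make no claim about running time when the prior is listed explicitly.

Continuity excludes Value-at-Risk. Theorem 3 uses equivariance to make the target less sensitive to noise than the tests, and we do not know whether that assumption can be removed. We have not optimized the polynomial losses in that theorem or the exponent in Theorem 6.
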